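# Communication Rounds Discounting under Concentrated Privacy: Exact High-Dimensional Limits and Optimal Noise Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract**—In private federated learning (FL), a noisy sum of clipped updates is released in each of $T$ communication rounds. The communication rounds discounting (CRD) method of Wei *et al.* varies the noise variances $\sigma_t^2$ while keeping the total precision $\sum_t\sigma_t^{-2}$ fixed. Its accountant sets this precision to $2\rho/q$, where $q$ is the sampling ratio and $\rho$ is a zero-concentrated differential privacy (zCDP) budget. We determine how far this value can be raised when participation is hidden, $q$ and $\rho$ are fixed, and the model dimension $d$ tends to infinity. For every fixed integer $k\ge1$ and $d^{1-2^{1-k}}\ll T\ll d^{1-2^{-k}}$, the largest precision under $\rho$-zCDP tends to $\frac{2\rho}{q^2}\big(1-(1-q)^k\big)$ for the best participation schedule, and to $\frac{2\rho}{q^2}\big(1-(1-q^2)^k\big)$ for independent sampling. The converse covers every release rule whose mean squared error guarantee holds for all inputs, including rules with adaptive, correlated or data-dependent noise. Hence, with the best schedule, $2\rho/q$ is asymptotically optimal for $1\ll T\ll\sqrt d$ and can be exceeded for $T\gg\sqrt d$. The matching algorithm uses $k$ levels of non-Gaussian noise whose privacy costs peak at different Rényi orders. For $T\ll d$, fewer levels cannot attain the same value.

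**Index Terms**—Federated learning, concentrated differential privacy, communication round, amplification by sampling, lower bound.

## 1 Introduction

Federated learning (FL) trains a model on data that remain at mobile terminals (MTs). Since model updates reveal information about these data, they are clipped and perturbed before release [2], [3]. Usually only a fraction $q$ of the MTs take part in a round. The designer must therefore choose the number of rounds, the participation schedule and the noise in each round, under one privacy budget.

The work in [1] treats the number of rounds as a quantity to be optimized. With the sensitivity normalized to one, its accountant bounds the $\lambda$-th log-moment of the privacy loss by
$$\lambda(\lambda+1)\,\frac q2\sum_{t=1}^T\frac1{\sigma_t^2}.\tag{1}$$
The bound is derived for $\lambda\ll\sigma_t^2$, and its general validity is conjectured in [1, Sec. 5.1]. The communication rounds discounting (CRD) method then shortens the horizon and lowers the noise, keeping the *precision* $\sum_t\sigma_t^{-2}$ fixed [1, Thm. 4]. A bound $\lambda(\lambda+1)\rho$ at all orders is $\rho$-zero-concentrated differential privacy (zCDP) [4]. Thus (1) asserts that a budget $\rho$ buys precision $2\rho/q$, whatever the number of rounds. We ask how much precision this budget can buy when the noise and the schedule are both chosen optimally.

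For Gaussian noise, the effect of sampling is well understood. The works in [3], [6] showed that low-order moments scale with $q^2$. At high orders, independent sampling gives no gain, so (1) fails there. This obstruction motivated the truncated form of concentrated privacy in [5]. The work in [7] analyzed schedules with a fixed participation count. The work in [8] compared sampling schemes and identified the variability of this count as the main effect at low noise. Under zCDP, independent Gaussian noise with preset variances yields precision at most $2\rho$ with independent sampling, and at most $2\rho/q$ with any schedule (Remark 1).

Other noise laws have mostly been studied for one release without sampling. The works in [9], [10] established senses in which Gaussian noise is asymptotically optimal in high dimension. The work in [12] analyzed the $\ell_2$ mechanism, an instance of the $K$-norm mechanism [11], and found that its error approaches the Gaussian error as the dimension grows. Converting its pure privacy guarantee to zCDP loses a factor that grows with the dimension. Time-varying Gaussian noise was optimized in [13], [14], with privacy costs added over the rounds. To our knowledge, no earlier work exceeds the two Gaussian values above with fewer rounds than dimensions, or gives a converse for sampled releases that covers all noise laws and schedules.

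In this paper, we show that both Gaussian values can be exceeded, and we find the exact limits. All results concern zCDP with hidden participation, for fixed $q$ and $\rho$ and dimension $d\to\infty$. Our contributions are the following.

- We prove a converse for all release rules that are accurate on all inputs. If $T\ll d^{1-2^{-k}}$, the precision is asymptotically at most $\frac{2\rho}{q^2}(1-(1-q)^k)$, and at most $\frac{2\rho}{q^2}(1-(1-q^2)^k)$ under independent sampling. In particular, no choice of noise or schedule improves the calibration of [1] by a constant factor when $T\ll\sqrt d$.
- We design a quadratic discounting method that attains both bounds when $T\gg d^{1-2^{1-k}}$. The optimal precision is therefore a staircase in $\log T/\log d$, with jumps at $1/2,\ 3/4,\ 7/8,\dots$
- We show that varying the noise is necessary. For $T\ll d$, a rule with $k$ noise levels cannot pass the $k$-th step. In particular, constant noise cannot pass the first step.

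Section 2 gives the model. Section 3 proves the converse, and Section 4 presents the matching method. Section 5 evaluates the limits, and Section 6 concludes. Table 1 lists the notation.

**Table 1. Main notation**

| Symbol | Meaning |
|---|---|
| $d,\ T$ | Model dimension and number of communication rounds |
| $q,\ \rho$ | Sampling ratio and zCDP budget |
| $S_t,\ g_t$ | Participation indicator and update of the protected MT |
| $b_t$ | Sum of the updates of the other scheduled MTs |
| $x_t,\ Y_t$ | Exact and released aggregates |
| $\sigma_t^2,\ P$ | Mean squared error per coordinate, and precision |
| $p$ | $1$ for independent sampling, $q$ for general schedules |
| $r$ | $1-q^2/p$ |

## 2 Preliminaries

In this section, we describe the release model, the adversary and the privacy criterion. Throughout, $q\in(0,1)$ and $\rho>0$ are fixed, $d\ge2$, and limits are taken as $d\to\infty$. We write $a\ll b$ for $a/b\to0$.

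### 2.1 Federated Learning

We single out one MT. Its *schedule* is a random vector $S\in\{0,1\}^T$, independent of all other randomness, with $\Pr[S_t=1]=q$ for every $t$. *Independent sampling* is the schedule with independent coordinates. The aggregate in round $t$ is
$$x_t=b_t+S_tg_t\in\mathbb R^d,\qquad\|g_t\|\le1,$$
where the norm is Euclidean. A trusted aggregation step perturbs $x_t$ before the server sees it.

**Definition 1 (Release rule).** A release rule is a randomized online algorithm that receives $x_t$ in round $t$ and publishes $(\sigma_t,Y_t)\in(0,\infty]\times\mathbb R^d$. For every input sequence $x\in(\mathbb R^d)^T$ and every $t$, it must satisfy
$$\mathbb E\big[\|Y_t-x_t\|^2\mid\sigma_t\big]\le d\sigma_t^2 .\tag{2}$$
It has *precision* $P$ if $\sum_t\sigma_t^{-2}\ge P$ almost surely for every $x$.

The value $\sigma_t=\infty$ represents an unused round. The rule may keep a secret state and choose $\sigma_t$ adaptively, as CRD does. Its errors may be biased, correlated across rounds and dependent on the inputs.

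### 2.2 Threat Model

The server sees the transcript $(\sigma_t,Y_t)_{t\le T}$. It may know the data and schedules of all other MTs, but it sees neither $S$ nor the internal randomness of the rule. Accordingly, $b_t$ and $g_t$ are arbitrary measurable functions of the earlier transcript.

Let $\nu_0$ be the law of the transcript when $x_t=b_t$, and let $\nu_1$ be its law when $x_t=b_t+S_tg_t$. For one Gaussian round, this is the pair analyzed in [1, Sec. 3.2]. Our converse remains valid if the server also sees $S$. Our construction requires $S$ to be hidden.

### 2.3 Concentrated Differential Privacy

For $\alpha>1$, the Rényi divergence is $D_\alpha(\nu_1\|\nu_0)=\frac1{\alpha-1}\ln\mathbb E_{\nu_0}(\mathrm d\nu_1/\mathrm d\nu_0)^\alpha$. The order $\alpha$ corresponds to $\lambda+1$ in (1).

**Definition 2 ($\rho$-zCDP [4]).** A release rule is $\rho$-zCDP for a schedule if, for all $(b_t,g_t)_{t\le T}$ as above and all $\alpha>1$,
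$$\max\{D_\alpha(\nu_1\|\nu_0),\,D_\alpha(\nu_0\|\nu_1)\}\le\rho\alpha .$$

We use three standard facts [15]. The divergence $D_\alpha$ is nondecreasing in $\alpha$. It does not increase under post-processing. At a fixed order, upper bounds on it add under adaptive composition.

Let $P_{\rm ind}(d,T)$ be the supremum of the precisions of $\rho$-zCDP rules under independent sampling. Let $P_{\rm all}(d,T)$ be the supremum over all schedules as well. To treat both at once, put $p=1$ in the first case and $p=q$ in the second, and define
$$r=1-\frac{q^2}{p},\qquad\Psi_k(p)=\frac{2\rho}{q^2}\,(1-r^k).$$
Note that $\Psi_1(p)=2\rho/p$.

**Remark 1.** The known Gaussian obstruction reads as follows in this notation. Suppose that independent Gaussian noise with preset variances is added, and take constant unit updates. For a pattern $s$ of positive probability, $\nu_1$ dominates $\Pr[S=s]$ times a shifted Gaussian law. Hence
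$$D_\alpha(\nu_1\|\nu_0)\ge\frac\alpha2\sum_t\frac{s_t}{\sigma_t^2}+\frac{\alpha}{\alpha-1}\ln\Pr[S=s].$$
Letting $\alpha\to\infty$ gives $\sum_ts_t\sigma_t^{-2}\le2\rho$. Averaging over $s$ gives $P\le2\rho/q$. Under independent sampling, the pattern $s=(1,\dots,1)$ gives $P\le2\rho$.

## 3 Privacy Analysis

In this section, we first construct a test that works against every noise law. We then use it to bound each moment of the privacy loss from below. Finally, we combine these bounds at $k$ different orders.

### 3.1 A Correlation Test

As in tracing attacks [16], the test correlates the release with a random update. We normalize it exactly, so that it needs no knowledge of the noise law. Let $V$ be uniform on the unit sphere of $\mathbb R^d$ and let $e$ be any unit vector. For $z,a\ge0$, define
$$\phi(z)=\ln\mathbb E\exp\big(\sqrt z\,\langle V,e\rangle\big),\qquad f_a(V,y)=a\langle V,y\rangle-\phi(a^2\|y\|^2).$$
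Then $\mathbb E_V\exp f_a(V,y)=1$ for every $y\in\mathbb R^d$.

**Lemma 1.** *Let $\alpha>1$, $\theta=1-1/\alpha$, $0\le a\le d$, $s\in\{0,1\}$ and $y\in\mathbb R^d$. Then*
$$\frac1\theta\ln\mathbb E_V\,e^{\theta f_a(V,\,y+sV)}\ \ge\ sa\Big(1-\frac a{2d}\Big)-\frac{a^2\|y\|^2}{d}\Big(\frac1{2\alpha}+\frac ad\Big).$$

*Proof:* See Appendix A. ∎

The right side depends on $y$ only through $\|y\|^2$, and does so linearly. For this reason, the mean squared error condition (2) will suffice.

### 3.2 Lower Bound of the Moment

For a given distribution of the input sequence $x$, define
$$H(u)=\mathbb E\sum_t\sigma_t^{-2}\,\mathbf 1\{\sigma_t^2>u\},\qquad u>0.$$
This is the expected precision contributed by variances above $u$. It is nonincreasing and at most $T/u$.

**Lemma 2.** *Consider a $\rho$-zCDP release rule and $\eta>0$. There is a distribution of $x$ such that, for all $\alpha\ge2$ and $0<u\le w$ with $3\alpha^2\le du$,*
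$$\Big(1-\frac{3\alpha^2}{du}\Big)\Big[q^2H(w)+p\big(H(u)-H(w)\big)\Big]\le2\rho+\eta+\frac{2w\ln(2/q)}{\alpha-1}\big(H(u)-H(w)\big).\tag{3}$$

*Proof:* Choose $\tau$ so large that $T(\tau\sqrt d+1)/\tau^2\le\eta/2$. The distribution of $x$ is $\mathcal N(0,\tau^2\mathbf I)$ on $(\mathbb R^d)^T$. It does not depend on $\alpha$, $u$ or $w$.

*Step 1: the test.* Draw $b\sim\mathcal N(0,\tau^2\mathbf I)$, and let $g_t=V_t$ be independent uniform unit vectors. The tester also draws a guess $S'$ of the schedule. If $p=q$, it is an independent copy of $S$. If $p=1$, it is $(1,\dots,1)$. Define
$$\mathcal A=\{t:u<\sigma_t^2\le w\},\qquad\mathcal B=\{t:w<\sigma_t^2<\infty\}.$$
Put $a_t=\alpha S'_t/\sigma_t^2$ on $\mathcal A$, $a_t=\alpha q/\sigma_t^2$ on $\mathcal B$, and $a_t=0$ otherwise. Then $a_t\le\alpha/u\le d$. Let
$$F=\sum_tf_{a_t}(V_t,\,Y_t-b_t).$$

Let $\mu_0$ and $\mu_1$ be the joint laws of $(b,V,S')$ and the transcript when $x_t=b_t$ and $x_t=b_t+S_tV_t$, respectively. Privacy holds conditionally on $(b,V,S')$, so $D_\alpha(\mu_1\|\mu_0)\le\rho\alpha$. Under $\mu_0$, the vectors $V_t$ are independent of everything else, and so $\mathbb E_{\mu_0}e^F=1$. With $\theta=1-1/\alpha$, Hölder's inequality gives
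$$\ln\mathbb E_{\mu_1}e^{\theta F}\le\frac1\alpha\ln\mathbb E_{\mu_0}\Big(\frac{\mathrm d\mu_1}{\mathrm d\mu_0}\Big)^{\alpha}\le(\alpha-1)\rho.\tag{4}$$

*Step 2: separating the noise from the update.* We use the classical device of a nearly flat prior. Extend $\mu_1$ to include $S$. Let $\mu'$ be the law in which $x\sim\mathcal N(0,\tau^2\mathbf I)$ is independent of $(S,V,S')$, the transcript is generated from $x$, and $b_t=x_t-S_tV_t$. Then
$$\ln\frac{\mathrm d\mu_1}{\mathrm d\mu'}=\sum_t\frac{S_t(\langle x_t,V_t\rangle-1/2)}{\tau^2}\ge-\sum_t\frac{\|x_t\|+1}{\tau^2}.$$
The last expression depends only on $x$, and its $\mu'$-mean is at least $-\eta/2$.

Under $\mu'$, the input $x$, the labels $\sigma_t$ and the errors $N_t=Y_t-x_t$ are jointly independent of $(S,V,S')$. Moreover, $Y_t-b_t=N_t+S_tV_t$. We integrate over the $V_t$ by Lemma 1, then over $S$, and apply Jensen's inequality to the remaining variables. With $a'_t=a_t(1-a_t/(2d))$, this gives
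$$\ln\mathbb E_{\mu_1}e^{\theta F}\ge\mathbb E_{\mu'}\Big[\ln\mathbb E_S\,e^{\theta\sum_tS_ta'_t}-\theta\sum_t\frac{a_t^2\|N_t\|^2}{d}\Big(\frac1{2\alpha}+\frac{a_t}d\Big)\Big]-\frac\eta2.\tag{5}$$
Since $a_t$ depends only on $\sigma_t$ and $S'$, condition (2) lets us replace $\|N_t\|^2/d$ by $\sigma_t^2$ for $t\in\mathcal A\cup\mathcal B$.

*Step 3: the cost of the guess.* Fix the transcript and $S'$. Restrict $S$ to agree with $S'$ on $\mathcal A$ and apply Jensen's inequality:
$$\ln\mathbb E_S\,e^{\theta\sum_tS_ta'_t}\ge\ln\Pr{}_S[S_{\mathcal A}=S'_{\mathcal A}]+\theta\sum_ta'_t\,\mathbb E_S[S_t\mid S_{\mathcal A}=S'_{\mathcal A}].$$
Now average over $S'$.

If $p=q$, the first term averages to minus the entropy of $S_{\mathcal A}$, which is at least $-|\mathcal A|\ln2$. If $p=1$, it equals $-|\mathcal A|\ln(1/q)$. In both cases, the average is at least $-|\mathcal A|\ln(2/q)$. Also $|\mathcal A|\le w\sum_{t\in\mathcal A}\sigma_t^{-2}$.

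For $t\in\mathcal A$, the coefficient $a_t$ is nonzero with probability $p$, and then the conditional mean of $S_t$ is $1$. For $t\in\mathcal B$, the coefficient does not depend on $S'$, and the conditional mean of $S_t$ averages to $q$.

Write $c=1$ on $\mathcal A$ and $c=q$ on $\mathcal B$. A nonzero coefficient equals $a=c\alpha/\sigma_t^2$. Apart from the cost of the guess, it contributes to (5) the amount $\theta$ times
$$ca\Big(1-\frac a{2d}\Big)-a^2\sigma_t^2\Big(\frac1{2\alpha}+\frac ad\Big)=\frac{c^2\alpha}{2\sigma_t^2}\Big(1-\frac{(1+2\alpha)a}{d}\Big)\ge\frac{c^2\alpha}{2\sigma_t^2}\Big(1-\frac{3\alpha^2}{du}\Big).$$
We sum over $t$, compare with (4), and divide by $\theta\alpha/2=(\alpha-1)/2\ge1/2$. This yields (3). ∎

Lemma 2 describes the cost of a round at a given order $\alpha$. Every round with $\sigma_t^2\gg\alpha^2/d$ costs essentially at least $q^2/(2\sigma_t^2)$. Those rounds that also have $\sigma_t^2\ll\alpha$ cost the larger amount $p/(2\sigma_t^2)$.

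### 3.3 Limit on the Precision

**Theorem 1.** *Fix an integer $k\ge1$, and consider $\rho$-zCDP release rules with precision $P$. Take $p=1$ under independent sampling and $p=q$ under arbitrary schedules. As $d\to\infty$:*

1. *If $T\ll d^{1-2^{-k}}$, then $P\le\Psi_k(p)+o(1)$.*
2. *The same bound holds if $T\ll d$ and all finite $\sigma_t$ lie in a deterministic set of at most $k$ values.*
3. *For every $T$, we have $P\le2\rho/q^2+o(1)$.*

*Proof:* Let $M=4\rho/q^2$, and replace each published $\sigma_t^2$ by $\max\{\sigma_t^2,1/M\}$. This preserves (2) and privacy, and it does not increase the number of values. The new precision is at least $\min\{P,M\}$. Therefore,
$$H(u)\ge\min\{P,M\}\qquad\text{for }u<1/M.\tag{6}$$
All the claimed bounds are eventually below $M$, so it suffices to prove them for $\min\{P,M\}$.

Let $c_0=27+(2/q)\ln(2/q)$ and fix $0<\eta<1/c_0$. For $1\le w<\eta^3d$, apply Lemma 2 with
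$$\alpha=\lceil w/\eta\rceil+1\le3w/\eta,\qquad u=w^+:=\frac{w^2}{\eta^3d}<w.$$
Here $3\alpha^2/(du)\le27\eta$ and $w/(\alpha-1)\le\eta$. Since $p\ge q$, the difference $H(u)-H(w)$ is at most $1/q$ times the bracket in (3). The bracket is therefore at most $2\rho_\eta:=(2\rho+\eta)/(1-c_0\eta)$. Equivalently,
$$H(w^+)\le rH(w)+2\rho_\eta/p.\tag{7}$$

For part 1, set $w_j=\eta^3d\,(Md)^{-2^{j-k}}$ for $0\le j\le k$. Then $w_{j+1}=w_j^+$ and $w_k=\eta^3/M<1/M$. For large $d$, we have $1\le w_j<\eta^3d$ whenever $j<k$. Applying (7) $k$ times, and using (6) and $H(w_0)\le T/w_0$, we obtain
$$\min\{P,M\}\le\frac{2\rho_\eta}{q^2}(1-r^k)+\frac{M^{2^{-k}}\,T}{\eta^3\,d^{1-2^{-k}}}.$$
Now let $d\to\infty$ and then $\eta\to0$.

For part 2, call the possible finite variances *levels*. Start from $w_0=T/\eta$, so that $H(w_0)\le\eta$, and $w_0<\eta^3d$ for large $d$. While some level is at most $w_j$, let $v$ be the largest such level and put $w_{j+1}=(\max\{v,1\})^+$. Since $H(\max\{v,1\})\le H(v)=H(w_j)$, inequality (7) gives
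$$H(w_{j+1})\le rH(w_j)+2\rho_\eta/p.$$
We also have $w_{j+1}<v$. This is clear for $v\ge1$. For $v<1$ and large $d$, it follows from $1/(\eta^3d)<1/M\le v$. The process thus stops after $j\le k$ steps, with all levels above $w_j$. Hence $\min\{P,M\}\le H(w_j)\le\eta+(2\rho_\eta/q^2)(1-r^k)$, and we let $\eta\to0$.

For part 3, take $\alpha=2$ and $u=w=1/(2M)$ in (3). With (6), this gives $(1-24M/d)\,q^2\min\{P,M\}\le2\rho+\eta$ for large $d$. Since $\eta$ is arbitrary, the claim follows. ∎

The proof uses only integer orders, so Theorem 1 also applies to the integer moments used in [1].

## 4 Quadratic Discounting Method

In this section, we first show that the costs in Lemma 2 can be attained, and that the cost of a round can be made negligible at orders $\alpha\gg\sigma_t\sqrt d$. We then arrange $k$ stages so that their most expensive orders do not overlap.

### 4.1 Performance Analysis for One Stage

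An *$(n,v)$-stage* consists of $n$ rounds. Each round releases $Y_t=x_t+N_t$, where the $N_t$ are independent with density proportional to
$$\exp(-\epsilon\|y\|),\qquad\epsilon=\sqrt{(d+1)/v}.$$
This is the $\ell_2$ mechanism [11], [12]. The norm $\|N_t\|$ has a Gamma law with shape $d$ and rate $\epsilon$. Thus $\mathbb E\|N_t\|^2=d(d+1)/\epsilon^2=dv$, and we publish $\sigma_t^2=v$.

For $p=1$, the stage uses independent sampling, and we put $q'=q$. For $p=q$, it uses a *capped schedule*, in the spirit of [7], [8]. We draw $n$ independent Bernoulli($q'$) variables, conditioned on their sum being at most $qn+2n^{3/4}$. The parameter $q'\in[q,\,q+n^{-1/4}]$ is chosen to make each conditioned marginal equal to $q$.

Such a $q'$ exists for large $n$. Throughout the interval, the cap fails with probability at most $e^{-2\sqrt n}$, by Hoeffding's inequality. The common conditioned marginal is continuous in $q'$. It is at most $q$ at the left endpoint, and at least $q+n^{-1/4}-e^{-2\sqrt n}\ge q$ at the right endpoint.

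**Lemma 3.** *Let $d\to\infty$, $v\to\infty$ and $n/v\to P_0\in(0,\infty)$. Let $\bar D_\alpha$ be the supremum of the two divergences in Definition 2 over all adaptive inputs to an $(n,v)$-stage. Then, uniformly in the stated ranges of $\alpha$:*

1. *$\bar D_\alpha\le(p+o(1))\,\alpha P_0/2$ for all $\alpha>1$;*
2. *$\bar D_\alpha\le(q^2+o(1))\,\alpha P_0/2$ for $1<\alpha\le\alpha'$, whenever $\alpha'\ll v$;*
3. *$\bar D_\alpha=o(\alpha)$ for $\alpha\ge\alpha''$, whenever $\alpha''\gg\sqrt{dv}$.*

*Proof:* See Appendix B. ∎

Hidden sampling lowers the cost at orders far below $v$. The bounded privacy loss of the $\ell_2$ mechanism removes the cost at orders far above $\sqrt{dv}$. The full cost is paid only between these two scales.

### 4.2 Proposed Discounting Schedule

To separate the expensive orders of consecutive stages, we need $\sqrt{dv_{j+1}}\ll v_j$. Roughly speaking, the ratio of the stage length to $d$ must be squared at each step. In comparison, CRD multiplies the remaining horizon by a constant. Given $k$ and a slack $\eta\in(0,1)$, the method is as follows.

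**Algorithm 1: Quadratic discounting**

- **Initialization:** Set $\omega=\min\{(T/d^{1-2^{1-k}})^{1/2},\ \ln d\}$. For $j=1,\dots,k$, set
$$v_j=\omega\,d^{1-2^{j-k}},\qquad P_j=(1-\eta)\frac{2\rho}{p}\,r^{j-1},\qquad n_j=\lfloor P_jv_j\rfloor.$$
- **Step 1, scheduling:** At the start of stage $j$, each MT privately draws a fresh schedule for $n_j$ rounds, as in Section 4.1.
- **Step 2, training:** In each round, the scheduled MTs compute clipped updates from the broadcast model. Their sum is released with $\ell_2$ noise of variance $v_j$ per coordinate.
- **Step 3, discounting:** After $n_j$ rounds, move to stage $j+1$. After stage $k$, leave the remaining rounds unused.

**Theorem 2.** *Fix $k\ge1$, $\eta\in(0,1)$ and $p\in\{1,q\}$, and suppose that $T\gg d^{1-2^{1-k}}$. For all large $d$, Algorithm 1 uses at most $T$ rounds and is $\rho$-zCDP. Its precision tends to $(1-\eta)\Psi_k(p)$.*

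*Proof:* We have $\omega\to\infty$ and $\sum_jn_j=O(v_1)=o(T)$. Also $v_j\to\infty$ and $n_j/v_j\to P_j$. The precision therefore tends to $\sum_jP_j=(1-\eta)\Psi_k(p)$.

For privacy, define $\alpha_0=\infty$, $\alpha_k=1$, and $\alpha_j=\omega^{3/4}d^{1-2^{j-k}}$ for $1\le j<k$. For $1\le j<k$, these values satisfy
$$\sqrt{dv_{j+1}}\ll\alpha_j\ll v_j .$$
Every order $\alpha>1$ satisfies $\alpha_j<\alpha\le\alpha_{j-1}$ for some $j\in\{1,\dots,k\}$. Apply part 2 of Lemma 3 to the stages $i<j$, part 1 to stage $j$, and part 3 to the stages $i>j$. The stages use independent schedules and noise, so adaptive composition applies at order $\alpha$. Both divergences of the whole transcript are thus at most
$$\frac\alpha2\Big(q^2\sum_{i<j}P_i+pP_j+o(1)\Big),$$
uniformly in $\alpha$. Since $q^2/p=1-r$,
$$q^2\sum_{i<j}P_i+pP_j=2\rho(1-\eta)\big[(1-r^{j-1})+r^{j-1}\big]=2\rho(1-\eta).$$
For large $d$, the bound is therefore at most $\rho\alpha$ at every order. ∎

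### 4.3 Optimal Precision for a Given Number of Rounds

**Theorem 3.** *Fix $q\in(0,1)$, $\rho>0$ and an integer $k\ge1$. If $d\to\infty$ and $d^{1-2^{1-k}}\ll T\ll d^{1-2^{-k}}$, then*
$$P_{\rm all}(d,T)\to\frac{2\rho}{q^2}\big(1-(1-q)^k\big),\qquad P_{\rm ind}(d,T)\to\frac{2\rho}{q^2}\big(1-(1-q^2)^k\big).$$
*If $T\ge d^{1-o(1)}$, both quantities tend to $2\rho/q^2$.*

*Proof:* Combine part 1 of Theorem 1 with Theorem 2, and let $\eta\to0$. If $T\ge d^{1-o(1)}$, then Theorem 2 applies for every fixed $k$, and $\Psi_k(p)\to2\rho/q^2$ as $k\to\infty$. Part 3 of Theorem 1 gives the matching bound. ∎

The improvement cannot be found by adding the zCDP parameters of the stages. Each stage has one noise level and $o(d)$ rounds. By part 2 of Theorem 1, stage $j$ alone needs budget at least $pP_j/2-o(1)$. Adding these budgets certifies precision at most $2\rho/p+o(1)$. The whole gain comes from the fact that different stages are expensive at different orders.

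### 4.4 Complexity Analysis

A sample of $\ell_2$ noise is a uniform direction multiplied by a Gamma variable. It takes $O(d)$ scalar operations and random draws, as Gaussian noise does. A capped schedule is drawn by rejection, with $1+o(1)$ attempts on average. Each MT stores at most $n_j$ schedule bits during stage $j$.

## 5 Numerical Values and an Example

In this section, we evaluate the limits of Theorem 3 and relate precision to learning error. The entries of Table 2 are limiting values computed from the formulas. They are not measurements at a finite dimension. The ratio $q=0.6$ is one of those used in the experiments of [1].

**Table 2. Limiting optimal precision divided by the calibration $2\rho/q$ of [1]**

| Number of rounds | $q=0.6$, best schedule | $q=0.6$, independent | $q=0.1$, best schedule | $q=0.1$, independent |
|---|---|---|---|---|
| $1\ll T\ll d^{1/2}$ | 1.000 | 0.600 | 1.000 | 0.100 |
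| $d^{1/2}\ll T\ll d^{3/4}$ | 1.400 | 0.984 | 1.900 | 0.199 |
| $d^{3/4}\ll T\ll d^{7/8}$ | 1.560 | 1.230 | 2.710 | 0.297 |
| $d^{7/8}\ll T\ll d^{15/16}$ | 1.624 | 1.387 | 3.439 | 0.394 |
| $T\ge d^{1-o(1)}$ | 1.667 | 1.667 | 10.000 | 10.000 |

With the best schedule, the $k$-th step improves the calibration by the factor $(1-(1-q)^k)/q$, which is close to $k$ when $kq$ is small. With independent sampling, the calibration is reached only at the first step satisfying $(1-q^2)^k\le1-q$.

As an example, suppose that each of $U=O(d)$ MTs holds a vector of norm at most one and submits it whenever it is scheduled. The goal is to estimate the mean of these vectors. Run Algorithm 1 with independent sampling and $T\gg d^{1-2^{1-k}}$, and put $P=\sum_t\sigma_t^{-2}$. The estimator
$$\frac1{qUP}\sum_t\sigma_t^{-2}Y_t$$
is unbiased. The noise contributes exactly $d/(q^2U^2P)$ to its mean squared error. Sampling contributes at most $1/(qUP\omega)$, which is of lower order. Letting $\eta\to0$ slowly, the error is
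$$\frac{(1+o(1))\,d}{2\rho U^2\,\big(1-(1-q^2)^k\big)}.$$
By Remark 1, the same estimator with preset Gaussian noise has error at least $d/(2\rho U^2q^2)$, for any number of rounds.

## 6 Conclusion

We have determined the largest precision with which sampled aggregates can be released under zCDP, for hidden participation, fixed $q$ and $\rho$, and growing dimension. With the best schedule, the value $2\rho/q$ used by CRD is the exact limit for $1\ll T\ll\sqrt d$. Beyond this range, the limit rises in steps to $2\rho/q^2$, and quadratic discounting of $\ell_2$ noise attains every step.

The staircase comes from controlling all moments at once. If only a bounded range of orders is required, Gaussian noise already gives quadratic dependence on $q$ [3], [6]. Our converse concerns the accuracy of the released aggregates, and it is not a lower bound for every learning protocol. The shape of each jump, at $T=\Theta(d^{1-2^{-k}})$, and the regime in which $q$ vanishes with $d$ remain open.

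## Appendix A: Proof of Lemma 1

Let $j_1,j_2,\dots$ be the positive zeros of the Bessel function $J_{d/2-1}$. The integral and product formulas for Bessel functions [17] give
$$\mathbb E\exp\big(\xi\langle V,e\rangle\big)=\Gamma(d/2)\,(2/\xi)^{d/2-1}I_{d/2-1}(\xi)=\prod_{i\ge1}\big(1+\xi^2/j_i^2\big).$$
Comparing the coefficients of $\xi^2$ shows that $\sum_ij_i^{-2}=1/(2d)$. Hence $\phi(z)=\sum_i\ln(1+z/j_i^2)$ is concave, with
$$\phi(0)=0,\qquad0\le\phi'\le\frac1{2d}.\tag{8}$$

Put $z=a^2\|y\|^2$ and $h=a^2\phi'(z)\in[0,a^2/(2d)]$. We have $\|y+sV\|^2=\|y\|^2+s(2\langle V,y\rangle+1)$. By concavity, $\phi$ lies below its tangent at $z$, so
$$f_a(V,y+sV)\ge(a-2sh)\langle V,y\rangle+s(a-h)-\phi(z).$$
Here $a-2sh\ge a(1-a/d)\ge0$. Concavity also gives $\phi(cz)\ge c\,\phi(z)$ for $c\in[0,1]$. Therefore,
$$\begin{aligned}\ln\mathbb E_V\,e^{\theta f_a(V,y+sV)}&\ge\theta s(a-h)+\phi\big(\theta^2(1-a/d)^2z\big)-\theta\phi(z)\\&\ge\theta sa\Big(1-\frac a{2d}\Big)-\theta\big[1-\theta(1-a/d)^2\big]\phi(z).\end{aligned}$$
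The bracket lies in $[0,\,1/\alpha+2a/d]$, and $\phi(z)\le z/(2d)$ by (8). Dividing by $\theta$ proves the lemma. ∎

## Appendix B: Proof of Lemma 3

Put $\kappa=\epsilon^2/d=(1+1/d)/v$, so that $\kappa\to0$ and $n\kappa\to P_0$. Unless marked otherwise, expectations are under $\nu_0$, where the $N_t=Y_t-b_t$ are independent $\ell_2$ noises. The likelihood ratio is
$$L=\frac{\mathrm d\nu_1}{\mathrm d\nu_0}=\mathbb E_S\exp\Big(\sum_tS_t\ell_t\Big),\qquad\ell_t=\epsilon\big(\|N_t\|-\|N_t-g_t\|\big).$$
Let $\Lambda(u)=\ln\mathbb EL^u$. The two divergences equal $\Lambda(\alpha)/(\alpha-1)$ and $\Lambda(1-\alpha)/(\alpha-1)$. All estimates below are uniform over adaptive inputs.

Since $|\ell_t|\le\epsilon$, we have $\bar D_\alpha\le n\epsilon=(n/v)\sqrt{(d+1)v}$. This proves part 3.

*Single-round estimates.* Let $\mathbb E_t$ denote expectation given the rounds before $t$. Then $\mathbb E_te^{\ell_t}=1$. Convexity of the norm and (8) give, for all real $u$,
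$$\ell_t\le\xi_t:=\epsilon\big\langle N_t/\|N_t\|,\,g_t\big\rangle,\qquad\mathbb E_te^{u\xi_t}\le e^{\kappa u^2/2}.\tag{9}$$
The change of variables $y\mapsto g_t-y$ shows that $\mathbb E_te^{u\ell_t}=\mathbb E_te^{(1-u)\ell_t}$. Together with (9), this yields
$$\mathbb E_te^{u\ell_t}\le e^{\kappa(|u|+1)^2/2}\qquad\text{for all real }u.\tag{10}$$

*Large orders.* The schedule has at most $m=(p+o(1))n$ ones. Jensen's inequality gives $L^\alpha\le\mathbb E_S\exp(\alpha\sum_tS_t\ell_t)$ and $L\ge\exp(q\sum_t\ell_t)$. Applying (9) and (10) round by round, we obtain, for all $\alpha>1$,
$$\Lambda(\alpha)\le\frac{m\kappa\alpha^2}2,\qquad\Lambda(1-\alpha)\le\frac{n\kappa(q\alpha+1)^2}2.\tag{11}$$

Let $L_\circ=\prod_t(1-q'+q'e^{\ell_t})$ be the likelihood ratio without the cap. For $p=1$, we have $L=L_\circ$. For $p=q$, the cap holds with probability at least $1/2$, so $L\le2L_\circ$. By Hoeffding's lemma,
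$$\ln(1-q'+q'e^{\ell_t})\le\ln(1-q'+q'e^{\xi_t})\le q'\xi_t+\xi_t^2/8.$$
Let $Z$ be an independent standard Gaussian, so that $e^{\alpha\xi_t^2/8}=\mathbb E_Ze^{Z\sqrt\alpha\,\xi_t/2}$. For $\alpha\kappa\le2$, inequality (9) gives
$$\mathbb E_te^{\alpha q'\xi_t+\alpha\xi_t^2/8}\le\mathbb E_Z\,e^{\kappa(\alpha q'+Z\sqrt\alpha/2)^2/2}=\Big(1-\frac{\alpha\kappa}4\Big)^{-1/2}\exp\frac{\kappa\alpha^2q'^2}{2(1-\alpha\kappa/4)}.$$
Consequently,
$$\Lambda(\alpha)\le\alpha\ln2+\frac{n\kappa\alpha}4+\frac{n\kappa\,\alpha^2q'^2}{2(1-\alpha\kappa/4)}\qquad\text{for }\alpha\kappa\le2.\tag{12}$$

Fix $J\ge2$ and divide (11) and (12) by $\alpha(\alpha-1)$. Recall that $q^2\le p$ and $q'\to q$. For $\alpha\ge J$, we obtain
$$\bar D_\alpha/\alpha\le pP_0/2+O(1/J)+o(1).\tag{13}$$
For $J\le\alpha\le\alpha'\ll v$, we have $\alpha\kappa=o(1)$, and (13) holds with $q^2$ in place of $p$.

*Bounded orders.* Taking $u=\kappa^{-1/4}$ in (10) and using $\cosh x\ge1+x^2/2$ gives
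$$\mathbb E_t\ell_t^2\le2u^{-2}\big(e^{\kappa(u+1)^2/2}-1\big)=(1+o(1))\kappa .$$
Inequality (10) also gives
$$\mathbb E_t|\ell_t|^3e^{J|\ell_t|}\le6\kappa^{3/2}\,\mathbb E_te^{(J+\kappa^{-1/2})|\ell_t|}=O(\kappa^{3/2}).$$

Let $u\in\{\alpha,1-\alpha\}$ with $1<\alpha\le J$, and define
$$\chi(\ell)=(1-q'+q'e^\ell)^u-1-uq'(e^\ell-1).$$
Then $\chi(0)=\chi'(0)=0$ and $\chi''(0)=\alpha(\alpha-1)q'^2$. The first three derivatives of $\ln(1-q'+q'e^\ell)$ are bounded by one in absolute value, so $|\chi'''(\ell)|\le C_Je^{J|\ell|}$ for a constant $C_J$. Taylor's theorem and $\mathbb E_te^{\ell_t}=1$ now give
$$\mathbb E_t(1-q'+q'e^{\ell_t})^u\le1+\alpha(\alpha-1)q^2\kappa/2+o(\kappa).$$
Applying this round by round,
$$\ln\mathbb EL_\circ^u\le\alpha(\alpha-1)q^2P_0/2+o(1).\tag{14}$$

To pass from $L_\circ$ to $L$, note that the two schedules are within total variation distance $e^{-2\sqrt n}$. Hence $\mathbb E|L-L_\circ|\le2e^{-2\sqrt n}$. Let $W=\max\{L,L_\circ,1/L,1/L_\circ\}$. Every fixed moment of $W$ is bounded, by (11) and the same argument for $L_\circ$. The mean value theorem gives
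$$|L^u-L_\circ^u|\le J\,|L-L_\circ|\,W^{J+1}\le J\,|L-L_\circ|^{1/2}\,W^{J+3/2}.$$
By the Cauchy–Schwarz inequality, the expectation of the right side is $o(1)$. Thus (14) also holds for $L$.

It follows that $\bar D_\alpha/\alpha\le q^2P_0/2+o(1)$ uniformly for $1+1/J\le\alpha\le J$. For $1<\alpha<1+1/J$, monotonicity in the order gives $\bar D_\alpha/\alpha\le(1+1/J)\,q^2P_0/2+o(1)$.

We combine these bounds with the two forms of (13), let $d\to\infty$, and then let $J\to\infty$. This proves parts 1 and 2. ∎
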